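# Minimal Multiple Generalization by a Single Replacement Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *k*-minimal multiple generalization (*k*-mmg) of a sample is a maximally specific way to cover it by at most *k* descriptions. Arimura, Shinohara and Otsuki showed that, for fixed *k*, a *k*-mmg is computable in polynomial time in any efficient generalization system where two search problems on single descriptions are solvable in polynomial time. We give a simpler proof under these assumptions. The algorithm repeats one replacement rule, and its analysis needs no reduced covers, normal forms or divisions. We also give self-contained proofs of the two applications to consistent and conservative inference from positive data with polynomial time updating. They concern unions of at most *k* one-variable pattern languages over more than *k* letters, and unions of at most *k* regular pattern languages with a bounded number of variables over more than 2*k* letters.

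## 1 Introduction

A *k*-minimal multiple generalization describes a sample by up to $k$ descriptions, where Plotkin's least generalization [Plo70] allows only one. Wright [Wri89] computed it efficiently for pairs of one-variable patterns. Arimura, Shinohara and Otsuki treated first-order terms for every fixed $k$ [ASO93b], and then abstract generalization systems [ASO93a]. The main theorem of the latter paper, its Theorem 8, computes a *k*-mmg in polynomial time for fixed $k$, provided that the system is efficient and has polynomial time subroutines called CPC and MSCR.

Their proof keeps the current cover *reduced* and in *normal form*. That is, each member covers some examples that no other member covers, and is a minimal generalization of those examples. The algorithm alternates between dividing a member and restoring the normal form. Two lemmas and three claims show that these operations are compatible and end in a *k*-mmg. As we recall it, the conference version [ASO94] follows the same plan, and we know of no other proof in this generality.

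We prove the theorem without this apparatus. We attach to each description $p$ a list $\rho(p)$ of refinements that *does not depend on the other members of the cover*, and repeat one rule:

> Remove a member $p$, add $\rho(p)$, and keep any set of at most $k$ of the resulting descriptions that still covers the sample.

If a more specific cover exists, then the rule applies, since each member of that cover can be traded for an available description without losing an example. A rank shows that the rule applies only polynomially often. These two observations, in Lemma 3 and Theorem 4, are the entire proof. The price is in the number of iterations: on a sample $S$ our bound is $(2|S|+1)^k$, whereas the earlier algorithm makes fewer than $k$ divisions.

Search by refinement is an old idea [Sha81, Lai88], and Ouchi et al. [OOO+17] study it for learning unions. Theorem 13 of [ASO93a] uses greedy descent to minimize a single description, and our algorithm can be seen as that descent carried out on whole covers. Trading a refinement for a member of a complete set is also the idea behind Claim 1 of [ASO93a]. Our point is that this trade alone proves minimality. We have not consulted the full texts of [ASO94] and [OOO+17], so detailed comparisons refer to [ASO93a].

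Sections 2 and 3 fix the terminology, and Section 4 relates *k*-mmgs to inference. Section 5 proves the main theorem, using only definitions from the earlier sections, and applies it to one-variable patterns. Section 6 treats regular patterns. No proof relies on an external result.

## 2 Patterns and inference from positive data

Throughout, $k\ge 1$ and the finite alphabet $\Sigma$ are fixed. For a finite set $S$ of strings, $|S|$ is its cardinality and $\|S\|$ is its total length. We abbreviate $P-\{p\}$ to $P\backslash p$.

A *pattern* is a nonempty string of letters from $\Sigma$ and variables, considered up to renaming of variables. We write $q\le p$ if $q$ results from $p$ by substituting patterns for variables. The language of $p$ is $L(p)=\{w\in\Sigma^+ \mid w\le p\}$. The class $\mathrm P_1$ of *one-variable patterns* is $(\Sigma\cup\{x\})^+$. A pattern is *regular* if no variable is repeated in it, and $\mathrm P_{\mathrm{reg}(m)}$ consists of the regular patterns with at most $m$ variables.

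An inference machine reads an enumeration of an unknown nonempty language and makes a guess after each example. It is *consistent* if every guess covers the set $S$ of examples seen so far. It is *conservative* if it keeps a guess for as long as that guess covers $S$. We call a class *polynomial time inferable* if it has a consistent and conservative machine that updates in time polynomial in $\|S\|$ and converges to a correct guess on every enumeration of every language in the class. This is the criterion of [ASO93a].

## 3 Generalization systems

**Definition 1** A *generalization system* is a partially ordered set $(D,\le)$ with a greatest element $\top$. Its elements, called *descriptions*, are coded as nonempty strings over a finite alphabet. Its minimal elements are called *words* and form the set $U$. We put $L(p)=\{w\in U\mid w\le p\}$. If $q<p$, then $q$ is a *proper refinement* of $p$.

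By transitivity, $q\le p$ implies $L(q)\subseteq L(p)$. A *sample* is a finite nonempty set $S\subseteq U$. We write

$$S[p]=S\cap L(p),$$

and say that $p$ *covers* $S$ if $S[p]=S$. If $p$ covers $S$ and no proper refinement of $p$ does, then $p$ is a *minimal common generalization* (mcg) of $S$.

**Definition 2** A generalization system is *efficient* if

- (E1) the relation $\le$ is decidable in polynomial time, and
- (E2) there is a polynomial $g$ such that $|p|\le g(|w|)$ whenever $w\in L(p)$.

Every system that is efficient in the sense of [ASO93a] has these properties. There, (E1) is assumed, and (E2) follows from a size function that is polynomially related to length and does not decrease under refinement. (Definition 2 of that paper prints the size inequality in the opposite direction. Taken literally, it bounds all sizes by that of $\top$, and (E2) holds again.)

## 4 Multiple generalization and inference of unions

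For $P\subseteq D$, let $L(P)=\bigcup_{p\in P}L(p)$. We write $Q\sqsubseteq P$ if every $q\in Q$ satisfies $q\le p$ for some $p\in P$.

**Definition 3** A *k-cover* of $S$ is a set $P\subseteq D$ with $|P|\le k$ and $S\subseteq L(P)$. It is a *k-mmg* of $S$ if every *k*-cover $Q\sqsubseteq P$ of $S$ satisfies $P\sqsubseteq Q$.

The rest of this section is needed only for the applications. The next condition combines Conditions 1 and 2 of [ASO93a].

**Condition A (Compactness)** If $|Q|\le k$ and $L(p)\subseteq L(Q)$, then $p\le q$ for some $q\in Q$.

The following two statements are known, and are usually derived from Wright's theory of finite elasticity [Wri89, ASO93a]. We prove them directly.

**Lemma 1** *In an efficient system, for every $M\subseteq U$ and $j\ge0$ there is a finite set $T(M,j)\subseteq M$ such that every $j$-cover of $T(M,j)$ covers $M$.*

**Proof.** If $M$ is empty, take the empty set. Otherwise fix $w\in M$. For $j=0$ take $\{w\}$, which has no 0-cover. For $j>0$ define inductively

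$$T(M,j)=\{w\}\cup\bigcup_{p\ge w}T(M-L(p),\,j-1).$$

This set is finite by (E2). A $j$-cover $P$ of it contains some $p\ge w$. Then $P\backslash p$ covers $T(M-L(p),j-1)$, and hence covers $M-L(p)$. So $P$ covers $M$. □

**Theorem 2** *Suppose that an efficient system satisfies Condition A and has a polynomial time k-mmg algorithm. Then the class of unions of at most $k$ of its languages is polynomial time inferable.*

**Proof.** The machine keeps its guess if that guess covers the sample, and otherwise outputs a *k*-mmg of the sample. It is consistent and conservative, and updates in polynomial time.

Let the target be $M=L(Q)$ with $|Q|\le k$. Once the sample includes $T(M,k)$, the guess $P$ covers $M$ and never changes again. Condition A gives $Q\sqsubseteq P$. Since $P$ was computed as a *k*-mmg of a subset of $M$, and $Q$ covers that subset, we get $P\sqsubseteq Q$. Hence $L(P)=M$. □

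## 5 Computing a k-mmg in polynomial time

We first state the assumption of the main theorem.

**Definition 4** A set $R$ of proper refinements of $p$ is *complete* for $p$ and a sample $T$ if, for every $q<p$ with $T[q]\neq\emptyset$, some $r\in R$ satisfies $T[q]\subseteq T[r]$.

**Condition B** The following are computable in polynomial time.

> $CPC(p,T)$: given a sample $T$ and an mcg $p$ of $T$, a complete set for $p$ and $T$.
>
> $MSCR(p,T)$: given a sample $T$ and a description $p$ covering $T$, an mcg $p'$ of $T$ with $p'\le p$.

This is Condition 3 of [ASO93a]. As in the proofs there, the "partial coverings" are the nonempty sets $T[q]$ with $q<p$, and we read the answer NO as the empty set. Members $r$ with $T[r]=\emptyset$ are always discarded from a complete set.

Fix a sample $S$. For a description $p$ with $S[p]\ne\emptyset$, let $p'=MSCR(p,S[p])$. Thus $p'=p$ exactly when $p$ is an mcg of $S[p]$. Define a list $\rho(p)$ and a *rank* $h(p)\in\{1,\dots,2|S|\}$ by

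$$
\begin{array}{lll}
\rho(p)=\{p'\}, & h(p)=2\,|S[p]| & \text{if } p'<p,\\[2pt]
\rho(p)=CPC(p,S[p]),\quad & h(p)=2\,|S[p]|-1\quad & \text{if } p'=p.
\end{array}
$$

**Lemma 3** *The set $\rho(p)$ is complete for $p$ and $S$, and its members have smaller rank than $p$.*

**Proof.** Suppose that $p'<p$. Then $S[p']=S[p]$, and this set includes $S[q]$ for every $q<p$. Since $p'$ is an mcg of it, $h(p')=h(p)-1$.

Suppose that $p'=p$. Completeness is the specification of CPC, because refinements of $p$ cover no word of $S$ outside $S[p]$. Since $p$ is an mcg of $S[p]$, every $r\in\rho(p)$ misses a word of $S[p]$. Hence $h(r)\le 2|S[p]|-2<h(p)$. □

**Algorithm 1:** Descent to a *k*-mmg of $S$.

```
P := {⊤};
while there are p ∈ P and a k-cover Q of S with Q ⊆ (P\p) ∪ ρ(p) do
    P := Q;
output P;
```

For example, take one-variable patterns, $k=2$ and $S=\{aa,ab,bb\}$. With $\rho(x)=\{ax,xb,xx\}$, the algorithm may move from $\{x\}$ to $\{ax,xb\}$. As $\rho(ax)=\{aa,ab\}$, it may then move to $\{aa,xb\}$. There it stops, because neither $\{xb\}$ nor $\{aa,ab,bb\}$ includes a 2-cover.

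**Theorem 4 (Main theorem)** *Let $k\ge1$ be fixed. In an efficient generalization system satisfying Condition B, Algorithm 1 computes a k-mmg of any sample $S$ in time polynomial in $\|S\|$.*

**Proof.** At all times $P$ is a *k*-cover of $S$, and each of its members covers some word of $S$.

*Minimality.* Let $P$ be the output, and let $Q\sqsubseteq P$ be a *k*-cover of $S$. Suppose that some $p\in P$ is not in $Q$. Then each $q\in Q$ either is $\le$ a member of $P\backslash p$, or satisfies $q<p$. So if $S[q]\ne\emptyset$, there is an

$$r\in(P\backslash p)\cup\rho(p)\quad\text{with}\quad S[q]\subseteq S[r],$$

by Lemma 3 in the second case. Choosing one $r$ for each such $q$ gives a *k*-cover inside $(P\backslash p)\cup\rho(p)$. This is impossible, since the loop has stopped. Hence $P\subseteq Q$, and in particular $P\sqsubseteq Q$.

*Time.* List the ranks of the members of $P$ in nonincreasing order, padded with zeros to length $k$. An iteration removes $p$, and every member it adds has smaller rank than $p$. So the list decreases lexicographically, and there are at most $(2|S|+1)^k$ iterations. By (E2), the members of $P$ have length polynomial in $\|S\|$. Thus each $\rho(p)$ is computed in polynomial time and has polynomially many members. An iteration therefore examines polynomially many sets of size at most $k$, and tests each of them in polynomial time by (E1). □

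Condition 1 of [ASO93a], which is a hypothesis of their Theorem 8, was not used. Together with Theorem 2, we obtain their Corollary 9.

**Corollary 5** *For fixed $k$, in an efficient system satisfying Conditions A and B, the class of unions of at most $k$ languages is polynomial time inferable.* □

**Remark.** Theorem 8 of [ASO93a] is worded for a particular procedure MMG, which Algorithm 1 replaces. The same trade also verifies MMG, once the bookkeeping of that paper is added. Nothing else depends on this remark.

Put $S|p=S-L(P\backslash p)$. Starting from $\{\top\}$, MMG replaces each newly introduced member $p$ in turn by $MSCR(p,S|p)$. While possible, it introduces new members by *dividing* some $p$, that is, replacing it by an irredundant cover of $S|p$ made of between 2 and $k-|P|+1$ proper refinements of $p$. (We read its line 6 as normalizing against $S|p$.)

Both operations keep $S$ covered and can only enlarge $S|r$ for the other members $r$. So these sets stay nonempty, and an mcg of $S|r$ remains one. There are fewer than $k$ divisions. Each can be sought inside $CPC(p,S|p)$, by trading members and dropping redundant ones, so the time is polynomial.

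At termination, suppose that a *k*-cover $Q\sqsubseteq P$ omits some $p\in P$. Trading gives a *k*-cover made of members of $P\backslash p$ and proper refinements of $p$. It contains every $r\in P\backslash p$, since $S|r\neq\emptyset$. Its other members, at most $k-|P|+1$ in number, cover $S|p$. So $p$ is divisible or is not an mcg of $S|p$, a contradiction.

We now turn to one-variable patterns. Write $p(r)$ for the result of substituting $r$ for $x$ in $p$. If $x$ occurs in $p$ and $q=p(r)$, then $|q|$ determines $|r|$, and $r$ can be read off $q$ at the position of the first $x$ of $p$. This gives (E1). Also (E2) holds, because substitution never shortens a pattern.

The candidates in the next proof are essentially those of [Wri89, ASO93a]. They also yield MSCR, so we need no separate mcg algorithm such as those of [Ang80, ERS+97].

**Lemma 6** *The class $\mathrm P_1$ satisfies Condition B.*

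**Proof.** We construct a complete set for an arbitrary pattern $p$ and sample $T$. If $p$ has no variable, the empty set will do. Otherwise let $V=\{v\in\Sigma^+\mid p(v)\in T\}$, so that $\|V\|\le\|T\|$. The proper refinements of $p$ are the patterns $p(r)$ with $r\ne x$, and $T[p(r)]=\{p(v)\mid v\in V[r]\}$. It therefore suffices to find a complete set $H$ for $x$ and $V$, and to substitute its members into $p$.

Let $s,t$ be words with different first letters. For any words $v,w$, at most one pattern $r$ satisfies $r(s)=v$ and $r(t)=w$, and a single left-to-right scan finds it or fails. Indeed, if the next letters of $v$ and $w$ agree, the next symbol of $r$ must be that letter. If they differ, it must be $x$, and the scan consumes $s$ and $t$.

Let $H$ consist of $c$ and $cx$ for all $c\in\Sigma$, together with all patterns $r\neq x$ found in this way from $v,w\in V$ and prefixes $s$ of $v$ and $t$ of $w$ with different first letters. This takes at most $\|V\|^2$ scans. To check completeness, let $q\ne x$ and $V[q]\ne\emptyset$.

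- If $|q|=1$, then $q\in\Sigma\subseteq H$.
- If $|q|\ge2$ and all words of $V[q]$ begin with the same letter $c$, then $V[q]\subseteq V[cx]$.
- Otherwise $V$ contains words $v=q(s)$ and $w=q(t)$ with different first letters. Then $q$ begins with $x$, so $s$ and $t$ are prefixes of $v$ and $w$. Hence $q\in H$.

This gives CPC. For MSCR, replace $p$ by a member of its complete set that covers $T$, for as long as there is one. By completeness, the final pattern is an mcg. Each step increases the sum of $|p|$ and the number of letter occurrences in $p$, and this sum is at most $2\|T\|$. □

**Lemma 7 (Wright [Wri89])** *If $|\Sigma|>k$, then $\mathrm P_1$ satisfies Condition A.*

**Proof.** Let $L(p)\subseteq L(Q)$ with $|Q|\le k$. The claim is clear if $p$ is a word. Otherwise, by the pigeonhole principle, there are letters $a\ne b$, a pattern $q\in Q$ and words $s,t$ with $p(a)=q(s)$ and $p(b)=q(t)$. Since $p(a)$ and $p(b)$ are distinct and equally long, $x$ occurs in $q$ and $|s|=|t|$.

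For equally long words $u,v$, let $u\vee v$ be the pattern that has their common letter where they agree and $x$ where they differ. Then

$$p=p(a)\vee p(b)=q(s)\vee q(t)=q(s\vee t)\le q.\qquad\square$$

Corollary 5 and these two lemmas give Theorem 12 of [ASO93a], which answered a question of Wright.

**Theorem 8** *For fixed $k$ and $|\Sigma|>k$, the class of unions of at most $k$ one-variable pattern languages is polynomial time inferable.* □

## 6 Regular patterns with a bounded number of variables

In a regular pattern we may write every variable as $*$. Then $p\le q$ means that $p$ arises from $q$ by replacing each star independently by a nonempty string over $\Sigma\cup\{*\}$. This is regular expression matching, so (E1) holds, and (E2) holds as before.

Fix $m\ge1$. As observed in [ASO93a], only $O(|w|^{2m})$ patterns of $\mathrm P_{\mathrm{reg}(m)}$ cover a word $w$: each arises by replacing at most $m$ disjoint intervals of $w$ by stars. So we can list all $q$ with $T[q]\neq\emptyset$ in polynomial time, and Condition B follows by exhaustive search.

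It remains to check Condition A. Sato, Mukouchi and Zheng [SMZ98] attribute the following bound to Arimura et al. The idea of using three letters is one we recall from that line of work.

**Lemma 9** *If $|\Sigma|>2k$, then $\mathrm P_{\mathrm{reg}(m)}$ satisfies Condition A.*

**Proof.** Let $L(p)\subseteq L(Q)$ with $|Q|\le k$. We use induction on the number of stars in $p$, the case of a word being clear. Write $p=p_1*p_2$, where $p_1$ and $p_2$ may be empty. By induction and the pigeonhole principle, there are distinct letters $a,b,c$ and one $q\in Q$ such that $p_1ap_2$, $p_1bp_2$ and $p_1cp_2$ are all $\le q$.

If one of the three displayed letters is produced by a star of $q$, then that star can produce $*$ in its place, and $p\le q$. Otherwise the three letters are matched by letters of $q$. After renaming them we have $q=AaBbCcE$, where

$$p_1\le AaB,\qquad p_1\le AaBbC,\qquad p_2\le BbCcE,\qquad p_2\le CcE.$$

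Suppose that $B=B'*B''$. By the first and third relations, $p_1$ has a prefix $\le AaB'$ and $p_2$ has a suffix $\le B''bCcE$. The star between $B'$ and $B''$ can produce the rest of $p$, so $p\le q$. A star in $C$ is handled in the same way by the second and fourth relations.

Finally, suppose that $B$ and $C$ have no star. Then $aB$ and $BbC$ are suffixes of $p_1$, while $Cc$ and $BbC$ are prefixes of $p_2$. So $BbC$ ends with $aB$ and begins with $Cc$. Its letter in position $|C|+1$ is then both $a$ and $c$, a contradiction. □

**Theorem 10** *For fixed $k,m\ge1$ and $|\Sigma|>2k$, the class of unions of at most $k$ languages of regular patterns with at most $m$ variables is polynomial time inferable.*

**Proof.** Apply Corollary 5, using Lemma 9 and the enumeration above. □

For $m=0$ the targets are sets of at most $k$ words, and guessing the sample works over any alphabet. Together these cases include Theorem 16 of [ASO93a], which assumes $|\Sigma|>2km$. We do not pursue that paper's further remarks on explicit running times and parallel computation.
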